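\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\nT}[1]{\|#1\|_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short and Corrected Convergence Proof for Distributed Training of Generative Adversarial Networks with Quantized Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The DQGAN algorithm of Chen, Yang, Shen and Pang trains generative adversarial networks on $M$ workers by combining optimistic gradient steps with compression and error feedback. Its main theorem bounds the mean squared norm of the averaged gradient. However, that theorem is false as stated, already for a monotone operator on the real line, so it cannot be proved in full. In this paper, we give a short, self-contained proof of a corrected bound, for the same algorithm, assumptions and step sizes. The proof uses one Hilbert-space norm for the entire run and consists of triangle inequalities and a difference of squares. It yields the original inequality, with its constants and without three of its five terms, when $M=1$ or the step size is at most a constant times $1/M$. Counterexamples show that neither term of our correction can be dropped, and that the original inequality fails at step size $M^{-\alpha}$ for every $\alpha\in[1/2,1)$.
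\end{abstract}

\section{Introduction}

Training a generative adversarial network (GAN)~\cite{goodfellow} means solving a large min-max problem, often on many machines with limited bandwidth. Chen et al.~\cite{chen} proposed DQGAN for this task. Each worker extrapolates with its own previous gradient, samples a new gradient, and sends a compressed message to a server. Their main result \cite[Theorem~3]{chen}, reproduced as \eqref{eq:claimed} below, is a non-asymptotic stationarity bound for pseudomonotone operators. The only argument for it that we know is the original one, which runs through several pages of per-iteration estimates.

We set out to simplify that argument and found that the statement also has to change. The workers evaluate the operator at different points, and the effect of this disagreement does not average out as workers are added. Our contributions are as follows.
\begin{itemize}
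\item We prove a corrected bound on the whole original range of step sizes (Theorem~\ref{thm:main}). By averaging over time before estimating anything, we replace each recurrence by one linear inequality between norms. The proof uses no result of \cite{chen} or of any other paper.
\item We recover the original inequality, in a stronger form, for $M=1$ and for step sizes of order $1/M$ (Corollary~\ref{cor:orig}). This gives $\epsilon$-stationarity with $\mathcal O(\epsilon^{-2})$ workers and $\mathcal O(\epsilon^{-6})$ iterations, where \cite{chen} states $\mathcal O(\epsilon^{-8})$ iterations.
\item We disprove the original inequality in general (Proposition~\ref{prop:line}) and show that both new terms in our bound are needed (Theorem~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:related} fixes notation and credits the ideas we use. Section~\ref{sec:analysis} states the convergence results, Section~\ref{sec:counter} gives the counterexamples, and Section~\ref{sec:conclusion} concludes. The complete convergence proof is Appendix~\ref{app:main}.

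\section{Notations and Related Work}\label{sec:related}

We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product, and $(a)_+=\max\{a,0\}$. A bar denotes the average over workers, $\bar z_t=\frac1M\sum_{m=1}^M z_t^m$.

\subsection{Generative Adversarial Networks}

Following Gidel et al.~\cite{gidel}, we stack the parameters of the generator and the discriminator into $w\in\mathbb R^d$, and the gradients of their losses into $F(w)\in\mathbb R^d$. DQGAN uses no projection, and a solution is a point $w^*$ with $F(w^*)=0$. As in \cite{chen}, a solution is assumed to exist.

\subsection{Optimistic Mirror Descent}

Extrapolating with the previous gradient goes back to Popov~\cite{popov} and was applied to GANs by Daskalakis et al.~\cite{daskalakis}. Stochastic versions on one machine were analyzed by Hsieh et al.~\cite{hsieh}, Liu et al.~\cite{liuosg} and Choudhury et al.~\cite{choudhury}. Our energy identity \eqref{eq:identity} is the standard one in this literature. Up to constants, the uncompressed case $M=1$ of our theorem is \cite[Corollary~1]{liuosg}.

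\subsection{Distributed Training}

Liu et al.~\cite{liudec} and Beznosikov et al.~\cite{bezlocal} studied decentralized methods under the Minty condition \eqref{eq:minty}. In their bounds, the cost of disagreement is multiplied by a bound on the size of the iterates or of the solution. We apply the Minty condition at each worker's own point, which leaves only a covariance term. Working with norms of whole sequences is the idea behind small-gain arguments, used in distributed optimization by Nedi\'c et al.~\cite{nedic}.

\subsection{Quantization}

Stich et al.~\cite{stich} and Karimireddy et al.~\cite{karimireddy} analyzed error feedback through an error-corrected sequence. Chen et al.~\cite{chen} use this sequence, and so do we. Bounding the residuals by the gradients along the run and then absorbing them follows Stich and Karimireddy~\cite{stichkar}. Later compressed methods for variational inequalities, such as MASHA~\cite{masha} and Q-GenX~\cite{qgenx}, have different updates from DQGAN.

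\section{The Proposed Analysis}\label{sec:analysis}

\subsection{DQGAN Algorithm}

\begin{defn}
Let $\delta\in(0,1]$. A possibly randomized map $Q$ is a $\delta$-approximate compressor if $\E\|Q(p)-p\|^2\le(1-\delta)\|p\|^2$ for every $p\in\mathbb R^d$. We put $\kappa=(1-\delta)/\delta^2$.
\end{defn}

Let $y_t^m$ be the query point of worker $m$ at time $t$, denoted $\mathbf w^{(m)}_{t-1/2}$ in \cite{chen}. For $t\ge0$, the exact and mini-batch gradients there are
\[
f_t^m=F(y_t^m),\qquad g_t^m=\frac1B\sum_{b=1}^B F(y_t^m;\xi_{t,b}^m).
\]
DQGAN \cite[Algorithm~2]{chen} starts from $y_0^m=w_0$ and $e_0^m=0$. For $t=1,\dots,T$ it sets
\begin{equation}\label{eq:alg}
\begin{aligned}
y_t^m&=w_{t-1}-\eta g_{t-1}^m-e_{t-1}^m, &\qquad p_t^m&=\eta g_t^m+e_{t-1}^m,\\
e_t^m&=p_t^m-Q(p_t^m), & w_t&=w_{t-1}-\frac1M\sum_{m=1}^MQ(p_t^m).
\end{aligned}
\end{equation}
The error-corrected sequence $x_t=w_t-\bar e_t$ therefore satisfies $x_0=w_0$ and
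\begin{equation}\label{eq:virtual}
x_t=x_{t-1}-\eta\bar g_t,\qquad \bar y_t=x_{t-1}-\eta\bar g_{t-1}.
\end{equation}
The quantity to be bounded is
\[
\A=\frac1T\sum_{t=1}^T\E\|\bar g_t\|^2 .
\]

\subsection{Convergence Analysis}

We keep the assumptions of \cite{chen}. As is implicit there, every sample and every call to $Q$ uses fresh independent randomness.

\begin{ass}[Lipschitz Continuous]\label{a1}
$F$ is $L$-Lipschitz, and $\|F(w)\|\le G$ for all $w$.
\end{ass}
\begin{ass}[Unbiased and Bounded Variance]\label{a2}
$\E F(w;\xi)=F(w)$ and $\E\|F(w;\xi)-F(w)\|^2\le\sigma^2$ for all $w$.
\end{ass}
\begin{ass}[Pseudomonotonicity]\label{a3}
If $\ip{F(v)}{w-v}\ge0$, then $\ip{F(w)}{w-v}\ge0$.
\end{ass}
Our proof uses Assumption~\ref{a3} only at $v=w^*$, where it gives the Minty condition
\begin{equation}\label{eq:minty}
\ip{F(w)}{w-w^*}\ge0\quad\text{for all }w.
\end{equation}

Theorem~3 of \cite{chen} asserts that, whenever $\eta\le\min\{\frac1{\sqrt{BM}},\frac1{6\sqrt2L}\}$,
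\begin{equation}\label{eq:claimed}
\begin{aligned}
\A\le{}&\frac{4\|w_0-w^*\|^2}{\eta^2T}+\frac{1728L^2\sigma^2}{B^2M^2}+\frac{3456L^2G^2(M-1)}{BM^2}\\
&+\frac{9216L^2\kappa(G^2+\frac{\sigma^2}B)(M-1)}{BM^2}+\frac{48\sigma^2}{BM}.
\end{aligned}
\end{equation}
Section~\ref{sec:counter} refutes this assertion. To replace it, we measure the disagreement of the workers and the size of their gradients by
\[
V^2=\frac1{\eta^2TM}\sum_{t=1}^T\sum_{m=1}^M\E\|y_t^m-\bar y_t\|^2,\qquad
\Phi^2=\frac1{TM}\sum_{t=1}^T\sum_{m=1}^M\E\|f_t^m\|^2 .
\]
The compressor enters the proof only through the following lemma.

\begin{lem}\label{lem:V}
Under Assumptions~\ref{a1} and~\ref{a2}, if $\eta\le\frac1{8L}$, then
\[
V^2\le\frac83\Big((1+4\kappa)\frac{\sigma^2}B+4\kappa\Phi^2\Big).
\]
\end{lem}

\begin{thm}\label{thm:main}
Under Assumptions~\ref{a1}--\ref{a3}, for every $0<\eta\le\frac1{6\sqrt2L}$ and $T\ge1$,
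\begin{equation}\label{eq:main}
\A\le\frac{5\|w_0-w^*\|^2}{2\eta^2T}+\frac{40\sigma^2}{BM}
+40L\eta(1+4\kappa)\frac{\sigma^2}B+\Big(160L\eta\kappa-\frac14\Big)_+G^2 .
\end{equation}
If $M=1$, the last two terms can be omitted.
\end{thm}

The condition $\eta\le1/\sqrt{BM}$ is not needed. When it holds, the inequality $(a-\frac14)_+\le a^2$ bounds the last term by $160^2\kappa^2L^2G^2/(BM)$. For fixed $\delta$ and $M\ge2$, this is the order of the $G^2$ terms in \eqref{eq:claimed}.

\begin{cor}\label{cor:orig}
In the setting of Theorem~\ref{thm:main}, suppose that $M=1$ or $\eta\le\frac{\delta^2}{20L\max\{M,32\}}$. Then
\[
\A\le\frac{4\|w_0-w^*\|^2}{\eta^2T}+\frac{48\sigma^2}{BM},
\]
and in particular \eqref{eq:claimed} holds.
\end{cor}
\begin{proof}
The case $M=1$ is immediate. Otherwise, $1+4\kappa=(2-\delta)^2/\delta^2\le4/\delta^2$ shows that the third term of \eqref{eq:main} is at most $8\sigma^2/(BM)$ and that the fourth is zero.
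\end{proof}

Take $M\ge96\sigma^2/(B\epsilon^2)$, $\eta=\delta^2/(20L\max\{M,32\})$ and $T\ge8\|w_0-w^*\|^2/(\eta\epsilon)^2$. Then $\E\|\bar g_t\|^2\le\epsilon^2$ for a uniformly random $t\in\{1,\dots,T\}$. Thus $M=\mathcal O(\epsilon^{-2})$ and $T=\mathcal O(\epsilon^{-6})$ suffice for $\epsilon$-first-order stationarity in the sense of \cite{chen}.

\section{Counterexamples}\label{sec:counter}

Two steps in the main proof of \cite{chen} are invalid. First, in the estimate of $\E\|\bar f_t-F(\bar y_t)\|^2$, the variance of one worker's mini-batch is bounded by $\sigma^2/(BM)$, although it can equal $\sigma^2/B$. The next example exploits this. Throughout, $\xi$ is a uniformly random sign.

\begin{prop}\label{prop:line}
Inequality \eqref{eq:claimed} fails for a monotone operator on $\mathbb R$ without compression, and no choice of its numerical constants repairs it.
\end{prop}
\begin{proof}
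For an integer $k\ge200$, let
\[
F(y)=\min\{3,\max\{-1,ky\}\},\qquad F(y;\xi)=F(y)+3k\xi .
\]
The assumptions hold with $L=k$, $G=3$, $\sigma=3k$ and $w^*=0$. Let $Q$ be the identity, so $\kappa=0$. Take $w_0=0$, $B=T=1$, $M=k^4$ and $\eta=k^{-2}$, which is an admissible step size. Then $y_1^m=\pm3/k$, so $f_1^m$ equals $3$ or $-1$ with equal probability. Hence $\A\ge(\E\bar g_1)^2=1$. The right side of \eqref{eq:claimed} is at most $15552k^{-4}+31536k^{-2}<0.8$, and each of its terms tends to zero as $k\to\infty$.
\end{proof}

Second, pseudomonotonicity is invoked to obtain $\E\ip{\bar f_t}{\bar y_t-w^*}\ge0$. It gives $\ip{f_t^m}{y_t^m-w^*}\ge0$ for each $m$, but the average of these products differs from the product of the averages by a covariance. This covariance can cancel all the progress made by the optimistic step, whether the disagreement comes from sampling or from compression.

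\begin{thm}\label{thm:lower}
Fix $\alpha\in[\frac12,1)$, and let $B=L=G=1$, $\eta=M^{-\alpha}$ and $T=\lceil\sqrt{\eta M}/\eta^2\rceil$. In each of the cases
\[
\text{\rm(a)}\quad\delta=1,\ \ \sigma^2=8/\eta,\qquad\qquad
\text{\rm(b)}\quad\delta=\sqrt\eta/5,\ \ \sigma=0,
\]
there are instances satisfying Assumptions~\ref{a1}--\ref{a3}, with $\|w_0-w^*\|=8$, for which $\A\ge1-o(1)$ as $M\to\infty$, while the right side of \eqref{eq:claimed} tends to zero.
\end{thm}

The proof is in Appendix~\ref{app:lower}. In case (a), the third term of \eqref{eq:main} is constant and the others tend to zero. In case (b), the fourth term is bounded and the others tend to zero. So neither term can be dropped, and \eqref{eq:main} is tight up to an absolute constant on both families. The power of $M$ in the step size of Corollary~\ref{cor:orig} cannot be improved either.

The growing variance in (a) is only a normalization. Replacing $F(y;\xi)$ by $\sqrt\eta F(y/\sqrt\eta;\xi)$ and $w_0$ by $\sqrt\eta\,w_0$ multiplies all iterates and gradients by $\sqrt\eta$. The constants are then $L=G=1$ and $\sigma^2=8$, and $\A\ge(1-o(1))\eta$, whereas the right side of \eqref{eq:claimed} is $o(\eta)$.

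\section{Conclusion}\label{sec:conclusion}

We have given a short convergence proof for DQGAN based on a single norm for the entire run. The bound stated in \cite{chen} holds for one worker and for sufficiently small step sizes of order $1/M$, which is enough for the complexity claimed there. On the full range of step sizes it is false, and Theorem~\ref{thm:main} takes its place. We have not tried to optimize the numerical constants.

\appendix

\section{Proof of Lemma~\ref{lem:V} and Theorem~\ref{thm:main}}\label{app:main}

Put $\ell=L\eta\le\frac18$, $s=\sigma/\sqrt B$ and $R=\|w_0-w^*\|^2/(\eta^2T)$. For arrays $z=(z_t^m)$ of random vectors, define
\[
\ip{z}{z'}_T=\frac1{TM}\sum_{t=1}^T\sum_{m=1}^M\E\ip{z_t^m}{z_t'^{\,m}},\qquad \nT z^2=\ip zz_T .
\]
All arrays below are square integrable, by induction on $t$. In this notation, $\A=\nT{\bar g}^2$, $\eta V=\nT{y-\bar y}$ and $\Phi=\nT f$. We use three elementary facts.

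\emph{Delay.} Let $z_-=(z_{t-1}^m)$. If $z$ vanishes at $t=0$, then $\nT{z_-}\le\nT z$.

\emph{Averaging.} The map $z\mapsto\bar z$ is the orthogonal projection onto the arrays that do not depend on $m$. Hence $\bar z$ and $z-\bar z$ have norm at most $\nT z$, and
\begin{equation}\label{eq:spread}
\nT{f-\bar f}\le\nT{f-F(\bar y)}\le\ell V .
\end{equation}

\emph{Noise.} Let $n=g-f$. Given everything before the samples of time $t$, the vectors $n_t^m$ are independent and centered, with variance at most $s^2$. So $n$ and $\bar n$ are orthogonal to $f$, $\bar f$, $\bar y-w^*$ and $\bar n_-$. Moreover, $\nT n\le s$, $\nT{n_-}\le s$ and $\nT{\bar n-\bar n_-}^2\le2s^2/M$.

\subsection{Proof of Lemma~\ref{lem:V}}

\begin{proof}
Let $q=\sqrt{1-\delta}$. The compressor gives $\nT e\le q\nT{\eta g+e_-}\le q\eta\nT g+q\nT e$. Since $\frac q{1-q}=\frac{q(1+q)}\delta\le2\sqrt\kappa$, we get $\nT e\le2\eta\sqrt\kappa\,\nT g$. By \eqref{eq:alg},
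\[
\bar y-y=\eta(f-\bar f)_-+\eta(n-\bar n)_-+(e-\bar e)_- .
\]
Both $f-\bar f$ and $e$ vanish at $t=0$, so $V\le\ell V+s+2\sqrt\kappa\,\nT g$. Therefore
\[
V^2\le2\big(\tfrac87\big)^2\big(s^2+4\kappa\nT g^2\big)\le\tfrac83\big(s^2+4\kappa(\Phi^2+s^2)\big).\qedhere
\]
\end{proof}

\subsection{Main Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $P=\nT{\bar g_-}$, $\Delta=\nT{\bar g-\bar g_-}$ and $S=P+\Delta$, so that $\A\le S^2$. We bound $P^2-\Delta^2$ from both sides.

\emph{Upper bound.} Expanding the square with \eqref{eq:virtual} gives
\begin{equation}\label{eq:identity}
\|x_t-w^*\|^2-\|x_{t-1}-w^*\|^2=\eta^2\|\bar g_t-\bar g_{t-1}\|^2-\eta^2\|\bar g_{t-1}\|^2-2\eta\ip{\bar g_t}{\bar y_t-w^*}.
\end{equation}
By \eqref{eq:minty}, \eqref{eq:spread} and the Cauchy--Schwarz inequality,
\[
\ip{\bar g}{\bar y-w^*}_T=\ip{\bar f}{\bar y-w^*}_T=\ip f{y-w^*}_T-\ip{f-\bar f}{y-\bar y}_T\ge-\eta\ell V^2 .
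\]
Taking expectations in \eqref{eq:identity} and summing over $t$, we obtain
\begin{equation}\label{eq:upper}
P^2-\Delta^2\le R+2\ell V^2 .
\end{equation}

\emph{Lower bound.} By \eqref{eq:virtual}, $\nT{\bar y-x_-}=\eta P$ and $\nT{x-\bar y}=\eta\Delta$. Since $x-\bar y$ and $y-\bar y$ vanish at $t=0$, the decomposition
\[
y-y_-=(y-\bar y)+(\bar y-x_-)+(x-\bar y)_--(y-\bar y)_-
\]
gives $\nT{y-y_-}\le\eta(S+2V)$. Hence
\[
\Delta\le\nT{f-f_-}+\nT{\bar n-\bar n_-}\le\ell S+c,\qquad\text{where } c=2\ell V+s\sqrt{2/M}.
\]
Using $\ell\le\frac18$ and $(S/2-2c)^2\ge0$, we find
\begin{equation}\label{eq:lower}
P^2-\Delta^2=S(S-2\Delta)\ge\tfrac34S^2-2cS\ge\tfrac12S^2-4c^2 .
\end{equation}

\emph{Combining the bounds.} From \eqref{eq:upper} and \eqref{eq:lower},
\[
\A\le S^2\le2R+4\ell V^2+8c^2\le2R+\frac{32s^2}M+(4+64\ell)\ell V^2 .
\]
If $M=1$, then $V=0$ and we are done. In general, let $W=\A+\ell^2V^2$. Since $\ell\le\frac1{6\sqrt2}$ implies $4+65\ell\le12$, Lemma~\ref{lem:V} gives
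\[
W\le2R+\frac{32s^2}M+32\ell(1+4\kappa)s^2+128\ell\kappa\Phi^2 .
\]
We have $\Phi^2=\nT{\bar f}^2+\nT{f-\bar f}^2\le W$ and also $\Phi\le G$. So the last term is at most $\frac15W+(128\ell\kappa-\frac15)_+G^2$. Subtracting $\frac15W$, multiplying by $\frac54$ and using $\A\le W$ proves \eqref{eq:main}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $\lambda=\eta M=M^{1-\alpha}\to\infty$. In both cases $\sigma^2/M$ and $\kappa/M$ are $O(1/\lambda)$, $\kappa\sigma^2=0$, and $\eta^2T\sim\sqrt\lambda$. So the right side of \eqref{eq:claimed} tends to zero. The step size is admissible for large $M$. All asymptotic estimates below are uniform in $t$ and $m$.

Identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product, and let
\[
F(y)=\frac{iy}{\max\{1,|y|\}},\qquad w^*=0,\qquad w_0=8 .
\]
This is the projection onto the unit disc followed by a rotation, so $L=G=1$. It is pseudomonotone because $\ip{F(v)}{w-v}$ and $\ip{F(w)}{w-v}$ are both positive multiples of $\ip{iv}w$. With $n=g-f$, define the martingale
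\[
N_t=2\eta\sum_{j=1}^t\ip{\bar n_j}{x_{j-1}}\mathbf 1\{|x_{j-1}|\le9\}.
\]
In each case we will choose the oracle and the compressor so that, with probability $1-o(1)$, the following hold for all $1\le t\le T$.
\begin{enumerate}
\item[(i)] $x_t-x_{t-1}$ and $y_t^m-x_{t-1}$ are $O(\sqrt\eta)$.
\item[(ii)] $\bar n_{t-1}$ and $\bar n_t$ are $o(1)$, and $|N_t|\le1$.
\item[(iii)] If $x_{t-1}=ru$ with $|u|=1$ and $r\in[7,7.5]\cup[8.5,9]$, then $y_t^m-x_{t-1}=\pm2\sqrt\eta\,(i-1)u+o(\sqrt\eta)$ for every $m$.
\end{enumerate}

\emph{These properties imply the theorem.} By (i) and (ii), both $\bar g_{t-1}$ and $\bar g_t$ equal $F(x_{t-1})+o(1)$. It thus suffices to show that $|x_t|$ stays in $[7,9]$, where $|F|=1$.

Let $t$ be as in (iii), and put $z^m=y_t^m-x_{t-1}$. We have $\ip{F(y)}y=0$ for all $y$, and Taylor's formula gives $F(ru+z)=iu-\ip{iu}z\,u/r+O(|z|^2)$. Hence
\[
-\ip{f_t^m}{x_{t-1}}=\ip{f_t^m}{z^m}
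=\ip{iu}{z^m}-\frac{\ip{iu}{z^m}\ip u{z^m}}r+o(\eta)
=\ip{iu}{z^m}+\frac{4\eta}r+o(\eta).
\]
By \eqref{eq:virtual}, $\bar z=-\eta\bar g_{t-1}=-\eta iu+o(\eta)$. Averaging over $m$ gives $-\ip{\bar f_t}{x_{t-1}}=\eta(4/r-1+o(1))$, and so
\[
|x_t|^2-|x_{t-1}|^2=\eta^2\Big(\frac8r-1+o(1)\Big)-(N_t-N_{t-1}).
\]
For large $M$, the first term on the right is negative for $r\in[8.5,9]$ and positive for $r\in[7,7.5]$. Suppose that $|x_t|$ first leaves $[7,9]$ at time $\tau\le T$, with $|x_\tau|>9$. Let $j<\tau$ be the last time with $|x_j|\le8.5$. Summing over $j+2\le t\le\tau$ yields
\[
81<|x_\tau|^2\le|x_{j+1}|^2+2\le8.5^2+2+o(1),
\]
a contradiction. An exit below $7$ similarly gives $49>7.5^2-2-o(1)$, which is also impossible.

\emph{Case (a).} Let $Q$ be the identity and
\[
F(y;\xi)=\big(1+2\eta^{-1/2}(1+i)\xi\big)F(y).
\]
The noise is bounded in modulus by $\sigma=\sqrt{8/\eta}$. Since $y_t^m-x_{t-1}=-\eta g_{t-1}^m$, property (i) holds. It implies $f_{t-1}^m=F(x_{t-1})+O(\sqrt\eta)$, which gives (iii).

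Hoeffding's inequality says that the mean of $M$ independent centered variables in $[-\sigma,\sigma]$ exceeds $a$ in absolute value with probability at most $2e^{-Ma^2/(2\sigma^2)}$. Apply it, conditionally on the past, to each coordinate of $\bar n_0,\dots,\bar n_T$ with $a=\lambda^{-1/4}$. The total failure probability is at most $4(T+1)e^{-\sqrt\lambda/16}=o(1)$. Kolmogorov's maximal inequality for martingales gives
\[
\mathbb P\Big(\max_{t\le T}|N_t|>1\Big)\le\E N_T^2\le\frac{324\,\eta^2T\sigma^2}M=O(\lambda^{-1/2}).
\]
This proves (ii).

\emph{Case (b).} The gradients are exact, so (ii) is trivial. Add one real coordinate, and use the operator $(y,\zeta)\mapsto(F(y),0)$, which still satisfies the assumptions. Let $a_+=5+4i$ and $a_-=1$, and define $Q$ by
\[
(p,\zeta)-Q(p,\zeta)=\Big(\big(1-\sqrt\eta/a_\theta\big)p,\ \theta\eta\|(p,\zeta)\|\Big),
\]
where $\theta$ is the sign of $\zeta$, or a uniformly random sign if $\zeta=0$. Since $2\operatorname{Re}(1/a_\pm)\ge\frac{10}{41}>\frac15$, the compressor inequality holds with $\delta=\sqrt\eta/5$ for small $\eta$, for either value of $\theta$.

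Each worker draws its sign $\theta_m$ at $t=1$, and the extra coordinate of its residual preserves that sign forever. This coordinate has no other effect, so we omit it from now on. With $\beta_m=1-\sqrt\eta/a_{\theta_m}$, which satisfies $|\beta_m|\le1-\sqrt\eta/10$, the algorithm gives
\[
e_{t-1}^m=\eta\sum_{j=1}^{t-1}\beta_m^jf_{t-j}^m=O(\sqrt\eta),\qquad
y_t^m-x_{t-1}=-(e_{t-1}^m-\bar e_{t-1})+O(\eta).
\]
Together with $|x_t-x_{t-1}|\le\eta$, this proves (i).

If $t$ is as in (iii), then $t-1\ge1/(2\eta)$, so $\beta_m^{t-1}=o(1)$. Also $f_{t-j}^m=iu+O(\sqrt\eta+j\eta)$. Summing the geometric series gives $e_{t-1}^m=\sqrt\eta\,a_{\theta_m}iu+o(\sqrt\eta)$. By Chebyshev's inequality, with probability $1-o(1)$ the fraction of workers with each sign is within $M^{-1/4}$ of $\frac12$. On that event,
\[
e_{t-1}^m-\bar e_{t-1}=\theta_m\frac{a_+-a_-}2\sqrt\eta\,iu+o(\sqrt\eta)=2\theta_m\sqrt\eta\,(i-1)u+o(\sqrt\eta),
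\]
which proves (iii).
\end{proof}

\end{document}
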